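# A Moment Proof of the Transient-to-Floor Bound for In-Context Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) proved that the risk of a Bayes predictor with a finite, misspecified prior approaches its approximation floor exponentially fast. Their proof divides contexts into good and bad events, bounds posterior odds on the first, and applies a tail inequality to the second. This note replaces that argument with one application of Jensen's inequality to the $(1+\lambda)$-th power of a posterior weight. The theorem follows under the same hypotheses, for every context length, and with the sum of its two error terms improved to their maximum. As a supplement, the note identifies the exact exponent of posterior self-correction and extends their Gaussian factor-two comparison to every model covered by the theorem.

## 1 Introduction

A common idealization of in-context learning treats the prompt as data and the prediction as a posterior mean over tasks (Xie et al., 2022). When the true task is missing from a finite prior, the posterior favors the supported task that is closest in Kullback–Leibler (KL) divergence. The prediction error of that task is the *approximation floor*.

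Theorem 3 of Liu et al. (2026) bounds the distance between the risk and this floor after $k$ examples. Each competing task contributes two terms, which their proof estimates on two complementary events. This suggests a question, which has a short answer:

> *Can both terms be obtained from one estimate?*

> *They are the two factors in a single moment bound for the posterior weight. Only the larger term is needed.*

**Scope and object.** The subject is the exact Bayes predictor in the setting of Liu et al. Their theorem is proved in full, including its explicit coefficients, its arbitrary thresholds, and the positivity of its rate.

**Contributions.**

1. **A proof without tail probabilities (Theorem 2).** The proof uses Jensen's inequality, independence, and monotone convergence. The dependence on context length comes entirely from one line, inequality (4).

2. **Sharpness beyond Gaussian families (Proposition 3, Corollary 4).** The best rate in the theorem always lies between one half of the exact posterior exponent and that exponent. These results play no part in the proof of Theorem 2.

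**Relation to the original proof.** The elementary reduction from risk to expected posterior weights is that of Liu et al., and it is reproved here. The simplification concerns the estimate of those weights. I know of no published proof of the theorem other than theirs.

## 2 Related Work

**Bayesian misspecification.** Posterior concentration at KL minimizers goes back to Berk (1966). Kleijn and van der Vaart (2006) obtain rates by constructing tests from fractional moments of likelihood ratios. The exponent $\kappa_j$ of Section 4.2 is the quantity in their condition (2.2). They also use the fact, needed below, that a positive KL gap makes small fractional moments less than one. Ramamoorthi et al. (2015) prove consistency without tests, using Markov's inequality and the Borel–Cantelli lemma. Both papers treat much larger model classes and reach asymptotic conclusions.

**Powers of likelihood ratios.** The inequality $\min\{1,x\}\le x^s$ for $0\le s\le1$ underlies the classical Chernoff bound on Bayes error (Chernoff, 1952; Hellman and Raviv, 1970). It appears under misspecification in Lemma 1 of Ramamoorthi et al. This is the closest earlier idea. Inequality (4) is a variant of it, and can also be derived from it by taking $s=\lambda/(1+\lambda)$ and applying Jensen's inequality. The advantage of the power $1+\lambda$ is that it treats every $\lambda\ge0$ at once, as the theorem's rate function requires.

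**Exact exponents.** An expected posterior weight is the probability that a posterior sample selects a given task. Related exponents for decoders that sample from a mismatched posterior are studied by Merhav (2015). Proposition 3 is a standard large-deviation calculation of this kind, included to measure the accuracy of the main bound.

## 3 Problem Setup

**Task and data model.** The context $D_k=\{(\mathbf x_t,y_t)\}_{t=1}^k$ consists of independent draws from $P_{\theta^*}$. The prior $\pi$ puts masses $w_j>0$ on tasks $\theta_1,\dots,\theta_M$, where $M\ge2$. These tasks have densities $p_{\theta_j}$, and each $\mathrm{KL}(P_{\theta^*}\|P_{\theta_j})$ is finite. The regression functions $f_{\theta^*}$ and $f_{\theta_j}$ belong to $L^2$ of the true covariate law, whose norm and inner product are used throughout. Expectations are taken under the true task.

**Predictor and risk.** The posterior weights, normalized to sum to one, and their means are

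$$W_j\propto w_j\prod_{t=1}^k p_{\theta_j}(\mathbf x_t,y_t),\qquad q_j=\mathbb E W_j .$$

On an independent query, the Bayes predictor has noiseless risk

$$R_k^\pi=\mathbb E\Big\|\sum_jW_jf_{\theta_j}-f_{\theta^*}\Big\|^2 .$$

**Key quantities.** Let $i^*$ minimize $\mathrm{KL}(P_{\theta^*}\|P_{\theta_j})$, and let $\Gamma_j$ be the excess of the $j$-th divergence over that minimum. Put

$$a=f_{\theta_{i^*}}-f_{\theta^*},\qquad d_j=f_{\theta_j}-f_{\theta_{i^*}},\qquad \varepsilon^2_{\rm approx}=\|a\|^2,$$

$$c_j=2|\langle a,d_j\rangle|+\|d_j\|^2,\qquad r_j=\frac{w_j}{w_{i^*}},\qquad Z_t^{(j)}=\log\frac{p_{\theta_{i^*}}(\mathbf x_t,y_t)}{p_{\theta_j}(\mathbf x_t,y_t)} .$$

Because the divergences are finite, $Z_t^{(j)}$ is integrable with mean $\Gamma_j$. Define

$$I_j(u)=\sup_{\lambda\ge0}\big\{-\lambda u-\log\mathbb Ee^{-\lambda Z_1^{(j)}}\big\}\in[0,\infty].$$

Equivalently, with $e^{-\infty}=0$,

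$$e^{-I_j(u)}=\inf_{\lambda\ge0}\mathbb Ee^{\lambda(u-Z_1^{(j)})}. \tag{1}$$

**Assumption 1** (Separation). *Every $j\ne i^*$ has $\Gamma_j>0$.*

## 4 Main Results

Theorem 2 gives the bound. Proposition 3 and Corollary 4 compare its rate with the exact one.

### 4.1 Exponential Self-Correction from One Moment

**Theorem 2** (Transient-to-floor bound). *Let Assumption 1 hold. For each $j\ne i^*$, suppose that $\mathbb Ee^{-\lambda_{0,j}Z_1^{(j)}}<\infty$ for some $\lambda_{0,j}>0$, and fix $u_j\in(0,\Gamma_j)$. For every $k\ge1$,*

$$\big|R_k^\pi-\varepsilon^2_{\rm approx}\big|\le\sum_{j\ne i^*}c_j\max\big\{r_je^{-ku_j},\,e^{-kI_j(u_j)}\big\}. \tag{2}$$

*Moreover, $\rho_{\min}:=\min_{j\ne i^*}\min\{u_j,I_j(u_j)\}$ is positive, and the right side of (2) is at most $Ce^{-k\rho_{\min}}$ for any $C\ge C_0:=\sum_{j\ne i^*}c_j\max\{1,r_j\}$.*

Replacing each maximum by a sum gives exactly Theorem 3 of Liu et al.

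**Proof.** *Risk.* The prediction error is $a+\sum_jW_jd_j$, so

$$R_k^\pi-\varepsilon^2_{\rm approx}=2\sum_jq_j\langle a,d_j\rangle+\mathbb E\Big\|\sum_jW_jd_j\Big\|^2. \tag{3}$$

By Jensen's inequality, the last term lies between $0$ and $\sum_jq_j\|d_j\|^2$. Since $d_{i^*}=0$, this gives $|R_k^\pi-\varepsilon^2_{\rm approx}|\le\sum_{j\ne i^*}c_jq_j$.

*Weights.* Fix $j\ne i^*$ and drop it from the notation. We have $W\le1$ and $W\le W/W_{i^*}=re^{-\sum_tZ_t}$. For every $\lambda\ge0$, Jensen's inequality and independence therefore give

$$q^{1+\lambda}\le\mathbb E\big[W\cdot W^{\lambda}\big]\le r^\lambda\,\mathbb Ee^{-\lambda\sum_tZ_t}=\big(re^{-ku}\big)^\lambda\big(\mathbb Ee^{\lambda(u-Z_1)}\big)^k. \tag{4}$$

If $q>re^{-ku}$, division by $q^\lambda$ shows that $q\le(\mathbb Ee^{\lambda(u-Z_1)})^k$ for every $\lambda\ge0$. Then $q\le e^{-kI(u)}$ by (1). This proves (2).

*Rate.* As $\lambda\downarrow0$, the quotient $(e^{\lambda(u-Z_1)}-1)/\lambda$ decreases to $u-Z_1$, by convexity of the exponential. It is integrable at $\lambda_0$, so its mean decreases to $u-\Gamma<0$ by monotone convergence. The infimum in (1) is thus below one, and $I(u)>0$. Hence $\rho_{\min}>0$, and the $j$-th maximum in (2) is at most $\max\{1,r_j\}e^{-k\rho_{\min}}$. □

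### 4.2 Lower Bounds and Factor-Two Matching

For $j\ne i^*$ and $\lambda\ge0$, define

$$\phi_j(\lambda)=-\log\mathbb Ee^{-\lambda Z_1^{(j)}},\qquad \kappa_j=\sup_{0\le s\le1}\phi_j(s),\qquad \kappa=\min_{j\ne i^*}\kappa_j .$$

**Proposition 3** (Exact exponent). *Under the hypotheses of Theorem 2, $|R_k^\pi-\varepsilon^2_{\rm approx}|\le C_0e^{-k\kappa}$ for every $k\ge1$, and*

$$\lim_{k\to\infty}-\frac1k\log\mathbb E[1-W_{i^*}]=\kappa .$$

*If $\langle a,d_j\rangle>0$ for every $j\ne i^*$, then also $-k^{-1}\log(R_k^\pi-\varepsilon^2_{\rm approx})\to\kappa$.*

**Proof sketch.** The upper bound applies the same two bounds on $W$ to the factorization $W=W^{1-s}W^s$. The lower bound applies Cramér's theorem at a threshold determined by the slope of $\phi_j$ at $1$. Appendix A contains the complete proof. □

**Corollary 4** (Factor-two comparison). *Under the same hypotheses, let $\rho^\star$ be the supremum of $\rho_{\min}$ over all choices $u_j\in(0,\Gamma_j)$. Then*

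$$\rho^\star=\min_{j\ne i^*}\,\sup_{\lambda\ge0}\frac{\phi_j(\lambda)}{1+\lambda},\qquad \frac\kappa2\le\rho^\star\le\kappa .$$

The ratio $\phi_j(\lambda)/(1+\lambda)$ is the exponent obtained by taking the $(1+\lambda)$-th root of (4). Liu et al. (Corollary 10) found the factor two for aligned Gaussian pairs by explicit calculation. In general, it comes from the bound $1+\lambda\le2$ on $[0,1]$. The proof is in Appendix B.

**Remark 5** (The Gaussian boundary). Take observations from $\mathcal N(0,\sigma^2)$ and supported means $0<\mu_1<\mu_2$ with the same variance. With $\Delta=\mu_2-\mu_1$,

$$\phi_2(s)=\frac{s\Delta(\mu_1+\mu_2)-s^2\Delta^2}{2\sigma^2}.$$

The vertex $s=(\mu_1+\mu_2)/(2\Delta)$ lies in $[0,1]$ exactly when $\mu_2\ge3\mu_1$. In that case $\kappa=(\mu_1+\mu_2)^2/(8\sigma^2)$, and otherwise $\kappa=\phi_2(1)=\mu_1\Delta/\sigma^2$. These are the exponents in Proposition 5 of Liu et al.

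## 5 Discussion

**What is simplified.** To estimate one weight, the original proof introduces the event $\{\sum_tZ_t\ge ku\}$, bounds the weight on it, derives a Chernoff bound for its complement, and recombines the two contributions. Inequality (4) and one division replace these four steps. Positivity of the rate is read directly from a monotone limit, so the log-moment generating function need not be differentiated or expanded.

**What the shorter argument shows.** The threshold $u$ enters (4) only in its final equality. The bounds for different thresholds are therefore all factorizations of one estimate. This explains both the maximum in (2) and the formula for the optimized rate.

## 6 Limitations

The original proof is already short, so the saving in length is modest. Like that proof, this one requires finite support, a unique KL minimizer, and independent examples. Proposition 3 does not recover the polynomial prefactors that Liu et al. obtain for Gaussian pairs. Without alignment, terms in (3) may cancel or vanish, and the risk may converge faster than the posterior.

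## References

Robert H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1):51–58, 1966.

Raphaël Cerf and Pierre Petit. A short proof of Cramér's theorem in $\mathbb R$. *American Mathematical Monthly*, 118(10):925–931, 2011. arXiv:1002.3496.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

Martin E. Hellman and Josef Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16(4):368–372, 1970.

Bas J. K. Kleijn and Aad W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34(2):837–877, 2006.

Jie Liu, Lanlan Liang, ZiXi Yan, Qinan Bao, Linghao Meng, and Wenbo Gong. Support mismatch as a benchmark failure mode for in-context prediction. In *Advances in Neural Information Processing Systems*, 2026.

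Neri Merhav. The generalized stochastic likelihood decoder: Random coding and expurgated bounds. arXiv:1512.01780, 2015.

R. V. Ramamoorthi, Karthik Sriram, and Ryan Martin. On posterior concentration in misspecified models. *Bayesian Analysis*, 10(4):759–789, 2015.

Sang Michael Xie, Aditi Raghunathan, Percy Liang, and Tengyu Ma. An explanation of in-context learning as implicit Bayesian inference. In *International Conference on Learning Representations*, 2022.

## A Proof of Proposition 3

Each $\phi_j:[0,\infty)\to[-\infty,\infty)$ vanishes at zero, is concave by Hölder's inequality, and satisfies $\phi_j(\lambda)\le\lambda\Gamma_j$ by Jensen's inequality. Write $S_j=\sum_{t=1}^kZ_t^{(j)}$.

**Upper bound.** For $s\in[0,1]$, we have $W_j=W_j^{1-s}W_j^s\le r_j^se^{-sS_j}$. Taking expectations and optimizing over $s$ gives

$$q_j\le\max\{1,r_j\}e^{-k\kappa_j}.$$

Summing with coefficients $c_j$ gives the risk bound. Summing without them gives $\liminf_k-k^{-1}\log\mathbb E[1-W_{i^*}]\ge\kappa$.

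**Lower bound.** We use Cramér's theorem in the following form, which needs no moment assumption (Cerf and Petit, 2011). For i.i.d. real random variables $X_t$ and every $x\in\mathbb R$,

$$\lim_{k\to\infty}\frac1k\log\Pr\Big(\sum_{t=1}^kX_t\ge kx\Big)=\inf_{\lambda\ge0}\big\{\log\mathbb Ee^{\lambda X_1}-\lambda x\big\}.$$

Choose $j$ with $\kappa_j=\kappa$, and let $u\ge0$. On the event $\{S_j\le ku\}$,

$$1-W_{i^*}\ge\frac{r_je^{-S_j}}{1+r_je^{-S_j}}\ge\frac{r_j}{1+r_j}\,e^{-ku}.$$

Cramér's theorem with $X_t=-Z_t^{(j)}$ and $x=-u$ now gives

$$\limsup_{k\to\infty}-\frac1k\log\mathbb E[1-W_{i^*}]\le u+I_j(u)=\sup_{\lambda\ge0}\big\{\phi_j(\lambda)-u(\lambda-1)\big\}. \tag{5}$$

It remains to choose $u\ge0$ so that the right side is at most $\kappa$. If $\phi_j\le\kappa$ everywhere, take $u=0$.

Otherwise $\phi_j(\lambda_1)>\kappa\ge\phi_j(1)$ for some $\lambda_1>1$. By concavity, $\phi_j$ is finite on $[0,\lambda_1]$ and has a supporting line at $1$. Let $u$ be its slope, so that

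$$\phi_j(\lambda)\le\phi_j(1)+u(\lambda-1)\qquad\text{for all }\lambda\ge0 .$$

Setting $\lambda=\lambda_1$ shows that $u>0$. For this $u$, the right side of (5) is at most $\phi_j(1)\le\kappa$.

**Aligned risk.** If $m:=\min_{j\ne i^*}\langle a,d_j\rangle>0$, then (3) and the upper bound give

$$2m\,\mathbb E[1-W_{i^*}]\le R_k^\pi-\varepsilon^2_{\rm approx}\le C_0e^{-k\kappa}.$$

Both outer expressions have exponent $\kappa$. □

## B Proof of Corollary 4

The thresholds can be chosen separately for each competitor, so fix $j$ and drop it from the notation. By the definition of $I$,

$$\min\{u,I(u)\}=\sup_{\lambda\ge0}\min\{u,\ \phi(\lambda)-\lambda u\}.$$

The inner minimum is at most the average of its two entries with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$. That average is $\phi(\lambda)/(1+\lambda)$.

When $\phi(\lambda)>0$, equality holds at $u=\phi(\lambda)/(1+\lambda)$. This threshold lies in $(0,\Gamma)$ because $\phi(\lambda)\le\lambda\Gamma$. Such values of $\lambda$ exist, since Theorem 2 shows that $I$ is positive on $(0,\Gamma)$. Therefore

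$$\sup_{0<u<\Gamma}\min\{u,I(u)\}=\sup_{\lambda\ge0}\frac{\phi(\lambda)}{1+\lambda}.$$

The supremum of this ratio over $\lambda\in[0,1]$ lies between $\kappa_j/2$ and $\kappa_j$. For $\lambda>1$, concavity and $\phi(0)=0$ give $\phi(\lambda)\le\lambda\phi(1)\le\lambda\kappa_j$, so the ratio is again at most $\kappa_j$. Taking the minimum over $j\ne i^*$ completes the proof. □
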